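# THE PERTURBATIONS THAT DECIDE STRONG STABILITY IN NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $x^*$ be a stationary solution, not necessarily a local minimum, of a nonlinear program with $C^2$ data, $n$ variables and $m$ constraints. Kojima proved that, if the active gradients are linearly independent, strong stability under all $C^2$ perturbations can be tested on a space of dimension $n(n+3)/2+m$.

We determine all finite-dimensional linear spaces of perturbations of the objective alone that can take its place for every such program. They are the spaces whose gradients at $x^*$ fill $R^n$ and whose members with zero gradient have Hessian forms with no common nontrivial zero. The least dimension is $n+1$, attained by the functions $c^Tx+t|x|^2$. Local uniqueness of the perturbed solutions is already sufficient.

Without any constraint qualification, such a space still accounts for all $C^2$ perturbations of the objective, provided that the perturbed solution is required to be continuous at all small perturbations and not only at zero. This proviso is automatic under the Mangasarian–Fromovitz condition. With the same proviso, an explicit space of dimension $2(n+m)$ decides the strong stability of an arbitrary stationary solution.

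AMS Subject Classification: 90C30, 90C31, 49K40

Key Words: Nonlinear Program, Strong Stability, Parametric Program, Eikonal Equation

## SIGNIFICANCE AND EXPLANATION

A solution of an optimization model is strongly stable if it persists, stays locally unique and moves only slightly under every small error in the data. The possible errors form an infinite-dimensional space, so one wants to know which of them must be examined. For models with independent active constraints, we identify exactly the finite-dimensional linear families of errors in the objective that expose every instability. For degenerate models we give a family whose size grows only linearly with that of the model.

## 1. INTRODUCTION.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $C^2$ for the twice continuously differentiable real functions on $R^n$. Put $\mathcal F=(C^2)^{1+m}$ and $E=\{1,\dots,\ell\}$. Each $f=(f_0,\dots,f_m)\in\mathcal F$ gives a program

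$$P(f)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)=0\ (i\in E),\quad f_j(x)\le0\ (\ell<j\le m).$$

A feasible $x$ is a *stationary solution* if some *multiplier* $y\in R^m$ satisfies

$$\nabla f_0(x)+\sum_{i=1}^m y_i\nabla f_i(x)=0,\qquad y_j\ge0,\quad y_jf_j(x)=0\quad(j>\ell).$$

Fix a stationary solution $x^*$, with multiplier set $\Lambda$ and active set $I=\{i\ge1:f_i(x^*)=0\}$. For $y\in\Lambda$ and $J\subset I$, put

$$L(y)=\nabla^2f_0(x^*)+\sum_{i=1}^m y_i\nabla^2f_i(x^*),\qquad J(y)=E\cup\{j:y_j>0\},$$

$$W(J)=\{w:\nabla f_i(x^*)^Tw=0\ (i\in J)\}.$$

By $\det(L|W)$ we mean the determinant of the form $L$ in an orthonormal basis of $W$. It equals $1$ if $W=\{0\}$. Two constraint qualifications will appear, of which the first implies the second.

**Condition 1.1.** The vectors $\nabla f_i(x^*)$, $i\in I$, are linearly independent.

**Condition 1.2** (Mangasarian–Fromovitz). No $\eta\ne0$ with support in $I$ and $\eta_j\ge0$ $(j>\ell)$ satisfies $\sum\eta_i\nabla f_i(x^*)=0$.

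Let $B_\delta$ be the closed ball of radius $\delta$ about $x^*$. Let $\|g\|$ be the maximum of $|g_i|$, $|\nabla g_i|$ and $|\nabla^2g_i|$ over $B_1$ and over all components of $g$. We identify perturbations that agree on $B_1$.

**Definition.** Let $0\in\mathcal F'\subset\mathcal F$. The solution $x^*$ is *strongly stable*, or *s-stable*, w.r.t. $\mathcal F'$ if there are $\delta\in(0,1]$ and $\alpha>0$ such that

- $P(f+g)$ has exactly one stationary solution $x(g)$ in $B_\delta$ whenever $g\in\mathcal F'$ and $\|g\|<\alpha$;
- $x(g)\to x^*$ as $\|g\|\to0$.

It is *c-stable* w.r.t. $\mathcal F'$ if $\delta$ and $\alpha$ can be chosen so that $x(\cdot)$ is also continuous at every such $g$.

In both notions $\delta$ can be decreased at the cost of decreasing $\alpha$. Strong stability is due to Kojima [10], who measures $g$ on $B_\delta$. This makes no difference for $\mathcal F$ or for a finite-dimensional subspace, since a member that is small on $B_\delta$ agrees there with a member that is small on $B_1$.

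Let $\mathcal F^*$ consist of the perturbations

$$g_0(x)=\tfrac12x^TDx+c^Tx,\qquad g_i(x)=d_i\quad(1\le i\le m),\tag{1-1}$$

with $D$ symmetric. The main theorem of [10] (Corollary 4.3, with Corollary 3.6) assumes Condition 1.1, so that $\Lambda=\{y^*\}$. It states that s-stability w.r.t. $\mathcal F$, s-stability w.r.t. $\mathcal F^*$, and the following condition are equivalent:

$$\det(L(y^*)|W(J))\ \text{ has the same nonzero sign for all } J \text{ with } J(y^*)\subset J\subset I.\tag{1-2}$$

The proof uses $d$ to move between active sets and the whole matrix $D$ to reverse the sign of a determinant. We show that $d$ can be omitted and that one scalar can replace $D$. More precisely, we find every finite-dimensional space of objective perturbations for which the theorem holds.

**Definition.** A finite-dimensional linear space $\mathcal G\subset C^2$ is *curved* at $x^*$ if

(1-3) $\{\nabla g(x^*):g\in\mathcal G\}=R^n$, and

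(1-4) for each $v\ne0$ some $g\in\mathcal G$ has $\nabla g(x^*)=0$ and $v^T\nabla^2g(x^*)v\ne0$.

The simplest example is $\mathcal G^\circ=\{c^Tx+t|x|^2:c\in R^n,\ t\in R\}$.

Section 2 collects facts about degree. In Section 3 we prove that a unique, continuous stationary solution over a curved space is automatically Lipschitz, with a constant independent of the program. Section 4 contains the main results: curved spaces can replace $\mathcal F^*$, and no other finite-dimensional space of objective perturbations can. Section 5 removes Condition 1.1 by means of c-stability and a space of dimension $2(n+m)$. Section 6 gives an application to a continuation method.

Condition (1-2) also characterizes Robinson's strong regularity [17]; see Klatte and Kummer [9] for a joint treatment. Kojima [11] characterized s-stability under Condition 1.2, and Günzel and Jongen [7] proved that this condition is necessary. Sun [18] treated local minima of semidefinite programs. Dontchev and Rockafellar [4], and recently Ma and Sun [14] for $C^2$-cone reducible sets, derive local uniqueness from a Lipschitz-type hypothesis. We argue in the opposite direction and assume no estimate.

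Two special cases of our use of $|x|^2$ are familiar. At local minima, subtracting a multiple of it links stability to quadratic growth (see Bonnans and Shapiro [1], and also Drusvyatskiy and Lewis [5]). Without constraints, it detects a singular Hessian, by bifurcation theory for potential operators (Rabinowitz [16]) or by the invariance of critical groups (see Guerra and Tione [6]). Our results cover constrained saddle points and spaces containing no definite Hessian. We know of no earlier determination of the admissible spaces.

The model for Section 3 is the theorem that differentiable solutions of the eikonal equation have locally Lipschitz gradients (see Caffarelli and Crandall [2], Cannarsa and Sinestrari [3], Ignat [8]). Here the unit sphere of that equation is replaced by a curved submanifold of arbitrary codimension.

## 2. PRELIMINARIES.

With $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$, Kojima's map is

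$$F(x,\zeta)=\Big(\nabla f_0+\sum_{i\in E}\zeta_i\nabla f_i+\sum_{j>\ell}\zeta_j^+\nabla f_j,\ \ (-f_i)_{i\in E},\ \ (\zeta_j^--f_j)_{j>\ell}\Big),$$

where the functions are evaluated at $x$. Its zeros correspond to the pairs $(x,y)$ of a stationary solution and a multiplier, through $\zeta_i=y_i+f_i(x)$. We write $F_g$ for the map belonging to $P(f+g)$.

**Lemma 2.1.** If Condition 1.1 holds and (1-2) holds with sign $s$, then the corresponding zero of $F$ is isolated and has local degree $s$.

*Proof.* See [10, Lemmas 2.2 and 2.3, Theorems 3.3 and 3.5].

**Lemma 2.2.**

(i) If $x^*$ is s-stable w.r.t. $\mathcal F$, then Condition 1.2 holds.

(ii) Suppose that Condition 1.2 holds, Condition 1.1 fails, and $L(y)$ is positive definite on $W(J(y))$ for every $y\in\Lambda$. Then $x^*$ is s-stable w.r.t. $\mathcal F$.

*Proof.* See [7] for (i) and [11, Theorem 7.2] for (ii).

The next lemma is standard.

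**Lemma 2.3.** Assume Condition 1.2.

(i) For every class $\mathcal F'$, s-stability and c-stability coincide.

(ii) Let $x^*$ be an isolated stationary solution. For each small $\delta$ there is a set $\Omega=\operatorname{int}B_\delta\times\{|\zeta|<\rho\}$ such that, for all small $g\in\mathcal F$, every zero of $F_g$ with $x\in B_\delta$ lies in $\Omega$, and $\deg(F_g,\Omega,0)=\deg(F,\Omega,0)$.

*Proof.* The multipliers of stationary solutions near $x^*$ are uniformly bounded for small $g$. Otherwise normalized multipliers would accumulate at a vector $\eta$ violating Condition 1.2. Hence, if $g^k\to g$, every cluster point of $x(g^k)$ is stationary for $P(f+g)$ and so equals $x(g)$. This proves (i).

For (ii), take $\rho$ larger than the resulting bound on $|\zeta|$. Then $F$ has no zero on the boundary of $\Omega$, and $F_g\to F$ uniformly on its closure. Q.E.D.

The following lemma adapts the degree argument of [10, Theorem 4.2]. From now on $\mathcal C$ denotes any subset of $(C^2)^m$ containing $0$, regarded as a class of constraint perturbations.

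**Lemma 2.4.** Assume Condition 1.2, and let $x^*$ be s-stable w.r.t. $C^2\times\mathcal C$. Put $s=\deg(F,\Omega,0)$. Let $y\in\Lambda$ and $J(y)\subset J\subset I$. Suppose that $\hat g^k\to0$ in $\mathcal C$, that $x^k\to x^*$, and that, for the constraints perturbed by $\hat g^k$,

- $x^k$ is feasible with active set exactly $J$;
- the active gradients at $x^k$ are independent, and their orthogonal complements converge to a subspace $W$.

Then $\det(L(y)|W)$ is nonzero and has sign $s$.

*Proof.* Choose $y^k\to y$ with support in $J$ and with $y^k_j>0$ for $j\in J\setminus E$. Let $D$ be a small symmetric matrix with $\det((L(y)+D)|W)\ne0$. Put

$$g_0^k(x)=(c^k)^T(x-x^k)+\tfrac12(x-x^k)^TD(x-x^k),$$

where $c^k$ is chosen to make $x^k$ stationary with multiplier $y^k$ under the perturbation $g^k=(g_0^k,\hat g^k)$. Then $c^k\to0$.

For large $k$, s-stability and the independence of the active gradients show that $F_{g^k}$ has exactly one zero in $\Omega$. Strict complementarity holds there. By Lemmas 2.1 and 2.3,

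$$s=\operatorname{sign}\det((L(y)+D)|W).$$

If $L(y)|W$ were singular, arbitrarily small matrices $D$ would give both signs. So it is nonsingular, and we may take $D=0$. Q.E.D.

## 3. LIPSCHITZ CONTINUITY OVER A CURVED SPACE.

No constraint qualification is used in this section. We first need a formula for the derivative of the stationary value. The usual envelope argument is not available, because the solution need not minimize anything and is only known to be continuous. The substitute below combines Minty's parametrization [15] with the covering argument behind Eilenberg's coarea inequality.

**Lemma 3.1.** Let $\Theta\subset R^r$ be open, $r\ge2$, and let $V:\Theta\to R$ and $u:\Theta\to R^r$ be continuous. Suppose that for each $\theta\in\Theta$ there is a number $k$ such that

$$V(\theta)\le V(\theta')+u(\theta')^T(\theta-\theta')+k|u(\theta)-u(\theta')|^2\quad\text{for all }\theta'\in\Theta.\tag{3-1}$$

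Then $V$ is continuously differentiable and $\nabla V=u$.

*Proof.* We may assume that $\Theta$ is a bounded open cube on which $u$ is bounded and has a modulus of continuity $\omega$. For a positive integer $k$, let $\Theta_k$ be the set of $\theta$ satisfying (3-1). These sets cover $\Theta$.

Let $\theta,\theta'\in\Theta_k$, and put $\Delta\theta=\theta'-\theta$ and $\Delta u=u(\theta')-u(\theta)$. Applying (3-1) at both points gives

$$\Delta u^T\Delta\theta\le2k|\Delta u|^2,\tag{3-2}$$

$$|V(\theta')-V(\theta)-u(\theta)^T\Delta\theta|\le|\Delta u||\Delta\theta|+k|\Delta u|^2.\tag{3-3}$$

Put $w(\theta)=(2k+1)u(\theta)-\theta$. By (3-2), $\Delta w^T\Delta u\ge|\Delta u|^2$. Hence $|\Delta u|\le|\Delta w|$ and $|\Delta\theta|\le(2k+2)|\Delta w|$. Divide the bounded set $w(\Theta_k)$ by a fine grid. This partitions $\Theta_k$ into $O(\varepsilon^{-r})$ pieces, on each of which $\theta$ and $u$ vary by at most $\varepsilon$.

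Write $\theta=(p,t)\in R^{r-1}\times R$, fix $t_0$ in the last edge of the cube, and define

$$\psi_p(t)=V(p,t)-\int_{t_0}^tu_r(p,\tau)\,d\tau.$$

If $(p,t)$ and $(p,t')$ lie in one piece, then (3-3) gives

$$|\psi_p(t')-\psi_p(t)|\le(1+k)\varepsilon^2+\varepsilon\,\omega(\varepsilon).\tag{3-4}$$

Let $N_\varepsilon(p)$ count the pieces whose projection to $R^{r-1}$ has $p$ in its closure. Each such closure has measure $O(\varepsilon^{r-1})$, so $\int\varepsilon N_\varepsilon(p)\,dp$ is bounded. By Fatou's lemma, along $\varepsilon=1/j$ we have $\liminf\varepsilon N_\varepsilon(p)<\infty$ for almost every $p$. For such $p$, (3-4) shows that $\{\psi_p(t):(p,t)\in\Theta_k\}$ has measure zero.

Taking the union over $k$, we find that for almost every $p$ the range of $\psi_p$ has measure zero. A continuous function on an interval with this property is constant. By continuity in $p$, every $\psi_p$ is constant. Thus $\partial V/\partial\theta_r=u_r$, and the other coordinates are treated in the same way. Q.E.D.

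Now let $\mathcal G$ be curved at $x^*$, with basis $\varphi_1,\dots,\varphi_r$. Necessarily $r\ge n+1$. Put $\Phi=(\varphi_1,\dots,\varphi_r)^T$, so that the members of $\mathcal G$ are the functions $\theta^T\Phi$. Let $Q(x)$ be the orthogonal projector of $R^r$ onto the kernel of $D\Phi(x)^T$.

**Lemma 3.2.** There are $\beta,\gamma>0$ such that, for all small $\delta$ and all $x,x'\in B_\delta$, the matrix $D\Phi(x)$ has rank $n$ and

$$|x'-x|\le\beta|\Phi(x')-\Phi(x)|,\qquad|Q(x)(\Phi(x')-\Phi(x))|\ge\gamma|\Phi(x')-\Phi(x)|^2.$$

*Proof.* Condition (1-3) says that $D\Phi(x^*)$ has rank $n$. This gives the rank assertion, the first inequality, and the continuity of $Q$ near $x^*$.

Condition (1-4) says that $Q(x^*)D^2\Phi(x^*)[v,v]\ne0$ for $v\ne0$. By compactness, the norm of this vector is at least a positive multiple of $|v|^2$. Put $v=x'-x$. Since $Q(x)D\Phi(x)=0$,

$$Q(x)(\Phi(x')-\Phi(x))=\int_0^1(1-t)\,Q(x)D^2\Phi(x+tv)[v,v]\,dt.$$

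The right side differs from $\frac12Q(x^*)D^2\Phi(x^*)[v,v]$ by $o(1)|v|^2$, uniformly as $\delta\to0$. As $\Phi$ is Lipschitz on $B_1$, the second inequality follows. Q.E.D.

**Theorem 3.3.** Let $\beta,\gamma,\delta$ be as in Lemma 3.2, let $a>0$, and let $h\in\mathcal F$ be arbitrary. Suppose that for each $|\theta|<a$ the program $P(h_0+\theta^T\Phi,h_1,\dots,h_m)$ has exactly one stationary solution $x(\theta)$ in $B_\delta$, and that $x(\cdot)$ is continuous. Then

$$|x(\theta)-x(\theta')|\le\frac{2\beta}{\gamma a}|\theta-\theta'|\qquad\text{for }|\theta|,|\theta'|<a/4.$$

*Proof.* Put $u(\theta)=\Phi(x(\theta))$ and $V(\theta)=h_0(x(\theta))+\theta^Tu(\theta)$.

Fix $\theta$ and a multiplier of $x(\theta)$. The Lagrangian is at most the objective on the feasible set. At $x(\theta)$ it equals the objective and has zero gradient. By Taylor's formula there is a $k$, depending on $\theta$, such that

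$$h_0(x')+\theta^T\Phi(x')\ge V(\theta)-k|x'-x(\theta)|^2\quad\text{for all feasible }x'\in B_\delta.\tag{3-5}$$

Taking $x'=x(\theta')$ and using Lemma 3.2, we obtain (3-1). Hence $\nabla V=u$.

Now fix $\theta^0,\theta^1$ of norm less than $a/4$. Put $x^0=x(\theta^0)$, $Q=Q(x^0)$ and

$$U(\theta)=V(\theta)-V(\theta^0)-u(\theta^0)^T(\theta-\theta^0).$$

Then $\nabla U(\theta)=\Phi(x(\theta))-\Phi(x^0)$, so Lemma 3.2 gives

$$|Q\nabla U|\ge\gamma|\nabla U|^2.\tag{3-6}$$

If $\theta-\theta^0$ lies in the range of $Q$, the objectives for $\theta$ and $\theta^0$ have the same gradient at $x^0$. By uniqueness $x(\theta)=x^0$. Therefore

$$U(\theta)=0\quad\text{whenever }|\theta|<a\text{ and }\theta-\theta^0\in\operatorname{range}Q.\tag{3-7}$$

We integrate (3-6) along a path, as one does with a differential Harnack inequality (Li and Yau [13]). Put $p=(\mathrm{Id}-Q)(\theta^1-\theta^0)$. For $\sigma=\pm1$ and $\varepsilon>0$, consider

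$$\dot\theta=-p-\sigma\,\frac a4\,\frac{Q\nabla U(\theta)}{|Q\nabla U(\theta)|+\varepsilon},\qquad\theta(0)=\theta^1.$$

The right side is continuous, with norm at most $|p|+a/4$, and $|\theta^1|+|p|+a/4<a$. So Peano's theorem gives a solution on $[0,1]$. Its end point satisfies $\theta(1)-\theta^0\in\operatorname{range}Q$, and thus $U(\theta(1))=0$ by (3-7).

From (3-6) and the inequality $z^2/(z+\varepsilon)\ge z-\varepsilon$ for $z\geq 0$, we get

$$\frac d{dt}\,\sigma U(\theta(t))\le|p||\nabla U|-\frac{a\gamma}4|\nabla U|^2+\frac{a\varepsilon}4\le\frac{|p|^2}{a\gamma}+\frac{a\varepsilon}4.$$

Integrate, let $\varepsilon\to0$, and use both values of $\sigma$. The result is

$$|V(\theta^1)-V(\theta^0)-\nabla V(\theta^0)^T(\theta^1-\theta^0)|\le\frac{|\theta^1-\theta^0|^2}{a\gamma}.$$

Hence both functions $|\theta|^2/(a\gamma)\pm V(\theta)$ are convex on the ball $|\theta|<a/4$. The mollifications of $V$ therefore have Hessians of norm at most $2/(a\gamma)$, and $u=\nabla V$ is Lipschitz with that constant. The first inequality of Lemma 3.2 completes the proof. Q.E.D.

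## 4. MAIN RESULTS.

The first theorem requires no constraint qualification, and it allows $\mathcal C=\{0\}$.

**Theorem 4.1.** Let $\mathcal G$ be curved at the stationary solution $x^*$. Then $x^*$ is c-stable w.r.t. $\mathcal G\times\mathcal C$ if and only if it is c-stable w.r.t. $C^2\times\mathcal C$. Under Condition 1.2 the same equivalence holds for s-stability.

*Proof.* The "if" part is trivial, and the last assertion follows from the first by Lemma 2.3.

Assume c-stability w.r.t. $\mathcal G\times\mathcal C$, with $\delta$ small enough for Lemma 3.2. For some $a>0$, the unique stationary solution $x(\theta,\hat g)\in B_\delta$ under the perturbation $(\theta^T\Phi,\hat g)$ is defined and continuous for $|\theta|<a$ and $\hat g\in\mathcal C$ with $\|\hat g\|<a$. By Theorem 3.3 it is Lipschitz in $\theta$ on $|\theta|<a/4$. The constant $\kappa=2\beta/(\gamma a)$ does not depend on $\hat g$.

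Put $S(x)=D\Phi(x)(D\Phi(x)^TD\Phi(x))^{-1}$. This matrix is continuously differentiable on $B_\delta$, and $D\Phi(x)^TS(x)=\mathrm{Id}$. For $g=(g_0,\hat g)\in C^2\times\mathcal C$, define

$$\theta_g(x)=S(x)\nabla g_0(x),\qquad T_g(x)=x(\theta_g(x),\hat g).$$

The maximum norm and the Lipschitz constant of $\theta_g$ on $B_\delta$ are $O(\|g_0\|)$. For small $\|g\|$ they are less than $a/4$ and $1/(2\kappa)$, respectively. Then $T_g$ maps $B_\delta$ into itself with Lipschitz constant at most $1/2$.

At a given $x$, the function $g_0$ has the same gradient as the member of $\mathcal G$ with coefficient vector $\theta_g(x)$. So $x\in B_\delta$ is stationary for $P(f+g)$ exactly when $T_g(x)=x$. There is exactly one such point $x(g)$. Finally,

$$|x(g')-x(g)|\le2\,|T_{g'}(x(g))-T_g(x(g))|,$$

and the right side tends to $0$ as $g'\to g$. Q.E.D.

**Theorem 4.2.** Assume Condition 1.1, and let $\mathcal G$ be curved at $x^*$. The following are equivalent.

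(4-1) The determinant condition (1-2) holds.

(4-2) $x^*$ is s-stable w.r.t. $\mathcal F$.

(4-3) $x^*$ is s-stable w.r.t. $\mathcal G\times\{0\}$.

(4-4) For small $g\in\mathcal G\times\{0\}$, one can select a stationary solution of $P(f+g)$ that is continuous in $g$ and equals $x^*$ at $g=0$.

(4-5) Some fixed neighborhood of $x^*$ contains at most one stationary solution of $P(f+g)$ for every small $g\in\mathcal G\times\{0\}$.

*Proof.* That (4-1) implies (4-2) is Kojima's result, and (4-2) trivially implies (4-3).

By Condition 1.1 there are $C^2$ coordinates $((f_i)_{i\in I},\xi)$ on an open neighborhood $O$ of $x^*$. We take $O$ so small that the constraints outside $I$ are inactive on it.

Assume (4-3). By Theorem 4.1, $x^*$ is s-stable w.r.t. $C^2\times\{0\}$. Let $J(y^*)\subset J\subset I$. Choose $x^k\to x^*$ with $f_i(x^k)=0$ for $i\in J$ and $f_i(x^k)=-1/k$ for $i\in I\setminus J$. Lemma 2.4, with $\hat g^k=0$, shows that $\det(L(y^*)|W(J))$ has the nonzero sign $s$. This is (4-1).

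By Lemma 2.3, (4-3) implies (4-4). For the remaining implications we use a manifold structure of the kind studied by Kojima and Hirabayashi [12]. Let $Z$ be the set of $(x,\theta)\in O\times R^r$ such that $x$ is stationary for the objective $f_0+\theta^T\Phi$. On $Z$ the multiplier $y$ is unique and continuous. After renumbering the $\varphi_i$ and shrinking $O$, the vectors $\nabla\varphi_1,\dots,\nabla\varphi_n$ are independent on $O$. Consider the map

$$(x,\theta)\mapsto\big((y_i+f_i(x))_{i\in I},\ \xi(x),\ \theta_{n+1},\dots,\theta_r\big).$$

It is a homeomorphism of $Z$ onto an open subset of $R^r$. Indeed, any value of $y_i+f_i(x)$ determines $y_i$ and $f_i(x)$ continuously, by feasibility and complementarity. The coordinates then give $x$, and the stationarity equation gives $\theta_1,\dots,\theta_n$.

Under (4-4), the map $\theta\mapsto(x(\theta),\theta)$ is a continuous injection of a neighborhood of $0\in R^r$ into $Z$. By invariance of domain its image is a neighborhood of $(x^*,0)$ in $Z$. This gives (4-5).

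Under (4-5), the projection $(x,\theta)\mapsto\theta$ is injective on a neighborhood of $(x^*,0)$ in $Z$. By invariance of domain it is a local homeomorphism there. This gives (4-3). Q.E.D.

We turn to the converse.

**Theorem 4.3.** Let $x^*\in R^n$, and let $\mathcal G\subset C^2$ be a finite-dimensional linear space that is not curved at $x^*$. Then there is a program with $\ell=0$ and $m=n$ for which $x^*$ is a stationary solution satisfying Condition 1.1, and is s-stable w.r.t. $\mathcal G\times\{0\}$ but not w.r.t. $\mathcal F$.

*Proof.* Take $x^*=0$. A member of $\mathcal G$ is small exactly when its coefficients in a basis are small, so we may change local coordinates freely.

*Case 1: (1-3) fails.* There is an $e\ne0$ with $e^T\nabla g(0)=0$ for all $g\in\mathcal G$.

If $n=1$, minimize $-x^2$ subject to $x\ge0$. For small $g\in\mathcal G$ the only nearby stationary solution is $0$, while (1-2) fails.

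Let $n\ge2$. Put

$$H=\mathrm{Id}-\lambda ww^T,\qquad w=(-1,1,\dots,1)^T,\qquad\frac1n<\lambda<\frac1{n-1}.$$

Then $\det H=1-\lambda n<0$, and every proper principal submatrix of $H$ is positive definite. For $x\ge0$ we have

$$|w^Tx|\le\max\{x_1,\ x_2+\dots+x_n\}\le\sqrt{n-1}\,|x|.$$

Hence $x^THx\ge\mu|x|^2$ for $x\geq0$, where $\mu=1-\lambda(n-1)>0$. By a linear change of variables, assume that $e=H^{-1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Consider the program

$$\text{minimize }\tfrac12x^THx\quad\text{subject to }x\ge0.$$

Its only stationary solution is $0$, with multiplier $0$. The sets $J=\emptyset$ and $J=I$ give opposite signs in (1-2). So $0$ is not s-stable w.r.t. $\mathcal F$.

If we add $\varepsilon\mathbf 1^Tx$ to the objective, with $\varepsilon>0$, the only stationary solution is still $0$, and now all multipliers are positive. By Lemma 2.1, the degree in Lemma 2.3 is $+1$.

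Let $g\in\mathcal G$ be small. Write $\nabla g(x)=c+q(x)$, where $c=\nabla g(0)$ and $|q(x)|\le\|g\||x|$. A stationary solution $x\in B_\delta$ satisfies

$$x\ge0,\qquad y=Hx+c+q(x)\ge0,\qquad x^Ty=0.$$

It follows that $|x|\le2|c|/\mu$. If $c=0$, then $x=0$ is the unique stationary solution.

Let $c\ne0$. Since $e^Tc=0$,

$$e^Ty=\mathbf 1^Tx+e^Tq(x)\ge|x|/2.$$

Thus $y=0$ would force $x=0$ and then $c=0$. So $y\ne0$, and the determinants in (1-2) for the perturbed program at $(x,y)$ are proper principal minors of $H+\nabla^2g(x)$. They are all positive. By Lemma 2.1, every zero of the perturbed map in $\Omega$ is isolated and has degree $+1$. The total degree is $+1$, so there is exactly one zero. With the bound on $|x|$, this proves s-stability w.r.t. $\mathcal G\times\{0\}$.

*Case 2: (1-3) holds and (1-4) fails.* Take $f_1=\dots=f_n=-1$, so that no constraint is active. Use $n$ members of $\mathcal G$, less their values at $0$, as local $C^2$ coordinates. Hessians at a critical point transform as quadratic forms. So, after a further linear change, each $g\in\mathcal G$ has the form

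$$g(x)=\text{const}+c^Tx+\sum_j\theta_j\psi_j(x),\qquad\nabla\psi_j(0)=0,\quad\partial_{11}\psi_j(0)=0,$$

with finitely many fixed functions $\psi_j$.

Choose a continuous, strictly increasing $\omega$ with $\omega(0)=0$ and $\sum_j|\partial_{11}\psi_j(x)|\le\omega(|x|)$ near $0$. Define $\chi$ on $[0,\infty)$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=2\omega(2t)$. Both $\chi''(t)$ and $\chi'(t)/t$ lie between $\omega(t)$ and $2\omega(2t)$. Hence $\chi(|x|)$ is $C^2$, and its Hessian vanishes at $0$ and is at least $\omega(|x|)\,\mathrm{Id}$ at $x$. Near $0$, put

$$f_0(x)=\tfrac12(x_2^2+\dots+x_n^2)-\chi(|x|),$$

and extend this function to $R^n$ in the original variables by a cutoff. The Hessian at $0$ is singular, so (1-2) fails.

For small $g\in\mathcal G$, let $h=f_0+g$ and $G=(-\partial_1h,\partial_2h,\dots,\partial_nh)$. On a fixed small ball, the symmetric part of $DG(x)$ is block diagonal, with blocks

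$$-\partial_{11}h(x)\ge\tfrac12\omega(|x|)\qquad\text{and}\qquad(\partial_{ij}h(x))_{i,j\ge2}\succeq\tfrac12\mathrm{Id}.$$

It is positive definite for $x\ne0$. So $G$ is strictly monotone on the ball and has at most one zero there.

For $g=0$ we have $G(0)=0$, and hence $x^TG(x)>0$ on every small sphere about $0$. On any one such sphere this inequality persists for small $g$, and Brouwer's theorem gives a zero inside. Thus $0$ is s-stable w.r.t. $\mathcal G\times\{0\}$. Q.E.D.

**Corollary 4.4.** Fix $x^*\in R^n$. For a finite-dimensional linear space $\mathcal G\subset C^2$, the following are equivalent.

(4-6) For every program having $x^*$ as a stationary solution that satisfies Condition 1.1, s-stability w.r.t. $\mathcal G\times\{0\}$ implies s-stability w.r.t. $\mathcal F$.

(4-7) $\mathcal G$ is curved at $x^*$.

The least dimension of such a space is $n+1$, and $\mathcal G^\circ$ attains it.

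*Proof.* Combine Theorems 4.2 and 4.3. Conditions (1-3) and (1-4) force $\dim\mathcal G\ge n+1$. Q.E.D.

**Corollary 4.5.** Restrict $D$ in (1-1) to a linear space $\mathcal D$ of symmetric matrices. Kojima's theorem remains valid for all programs satisfying Condition 1.1 if and only if no $v\ne0$ has $v^TDv=0$ for all $D\in\mathcal D$. This holds whether $d$ is retained or set to zero.

*Proof.* The stated condition is (1-4) for this class, and (1-3) is automatic. Sufficiency follows from Theorem 4.2. Necessity follows from Case 2 above, where small shifts of the constraints have no effect. Q.E.D.

For example, the multiples of the identity suffice. For $n\ge2$ so do the matrices of trace zero, although none of them is definite. The hyperplane $\{D:D_{11}=0\}$ does not suffice.

## 5. STATIONARY SOLUTIONS WITHOUT A CONSTRAINT QUALIFICATION.

When Condition 1.1 fails, even $\mathcal F^*$ does not decide strong stability. Take $\ell=0$, $f_0=-x_1^2-x_2$ and $f_1=f_2=x_2$. Under (1-1) the two constraints reduce to one, and the origin is s-stable w.r.t. $\mathcal F^*$. But the perturbation $g=(0,\varepsilon x_1,-\varepsilon x_1)$, $\varepsilon>0$, produces three stationary solutions, with $x_1=0,\pm\varepsilon/2$.

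So the constraint gradients must be perturbed. It suffices to use $m+n-1$ of the $mn$ available directions. For $m\ge1$, let

$$\mathcal A=\{d+M(x-x^*):\ d\in R^m,\ M_{ij}=b_{i+j-1}\text{ for some }b\in R^{m+n-1}\}.$$

We use a classical property of these Hankel matrices:

$$\text{for every }\eta\in R^m\setminus\{0\},\text{ the map }M\mapsto M^T\eta\text{ is onto }R^n.\tag{5-1}$$

Indeed, if $\eta^TMv=0$ for all $b$, then the polynomials with coefficient vectors $\eta$ and $v$ have product zero, so $v=0$. The space $\mathcal G^\circ\times\mathcal A$ has dimension $2(n+m)$.

**Theorem 5.1.** Let $x^*$ be any stationary solution, and let $\mathcal G$ be curved at $x^*$. Then $x^*$ is s-stable w.r.t. $\mathcal F$ if and only if it is c-stable w.r.t. $\mathcal G\times\mathcal A$. Under Condition 1.2, "c-stable" may be replaced by "s-stable".

*Proof.* The "only if" part and the last assertion follow from Lemmas 2.2(i) and 2.3(i). For the converse, Theorem 4.1 shows that $x^*$ is c-stable w.r.t. $C^2\times\mathcal A$, say with constants $\delta$ and $\alpha$. Write $a_i=\nabla f_i(x^*)$.

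*Step 1: Condition 1.2 holds.* Suppose that $\eta$ violates it, and let $J$ be the union of $E$ and the support of $\eta$. Put $d_i=0$ for $i\in J$ and $d_i=-\alpha/2$ otherwise.

Given a small $c\in R^n$, use (5-1) to choose $M$ with $M^T\eta=-\nabla f_0(x^*)-c$. For small $\varepsilon>0$, the point $x^*$ is stationary, with multiplier $\eta/\varepsilon$, under the perturbation

$$\big(c^T(x-x^*),\ d+\varepsilon M(x-x^*)\big).$$

By c-stability it remains stationary at $\varepsilon=0$. Its active set is then $J$, so $\nabla f_0(x^*)+c$ lies in the span of the $a_i$, $i\in J$. As $c$ is an arbitrary small vector, these gradients span $R^n$.

The case $c=0$ also shows that $x^*$ is the solution for the perturbation $(0,d)$. Hence the solution $x^\varepsilon$ for $(0,d+\varepsilon\eta)$ tends to $x^*$ as $\varepsilon\downarrow0$. Put $z=(f_i(x^\varepsilon))_{i\in J}$. Feasibility gives

$$z_i=-\varepsilon\eta_i\quad(i\in E),\qquad z_j\le-\varepsilon\eta_j<0\quad(j\in J\setminus E).$$

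Thus $z\ne0$, and so $x^\varepsilon\ne x^*$. Also $\eta_iz_i=-|\eta_i||z_i|$, and $z_i=0$ whenever $\eta_i=0$. Since the $a_i$, $i\in J$, span $R^n$, there are constants $c_1,c_2>0$ such that, for small $\varepsilon$,

$$\sum_{i\in J}\eta_if_i(x^\varepsilon)\le-c_1|z|\le-c_2|x^\varepsilon-x^*|.$$

But the left side is $o(|x^\varepsilon-x^*|)$, because $\sum\eta_ia_i=0$. This contradiction proves Condition 1.2.

*Step 2: the second-order condition.* If Condition 1.1 holds, Theorem 4.2 finishes the proof. Assume that it fails. By Step 1, $\Lambda$ is a polytope. Let $y$ be a vertex, so that the $a_i$, $i\in J(y)$, are independent. Extend $J(y)$ to a maximal set $J_1\subset I$ with independent gradients, and put $K=W(J_1)$.

For $J(y)\subset J\subset J_1$, apply Lemma 2.4 with $x^k=x^*$, subtracting $1/k$ from the constraints outside $J$. This gives

$$\operatorname{sign}\det(L(y)|W(J))=s\ne0\qquad(J(y)\subset J\subset J_1).\tag{5-2}$$

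Choose $j\in I\setminus J_1$, and a vector $\eta$ supported in $J_2=J_1\cup\{j\}$ with $\eta_j=1$ and $\sum\eta_ia_i=0$. Let $0\ne p\in K$. Choose $M$ with $M^T\eta=p$, and let $M_i^T$ denote its rows. Add $M(x-x^*)/k$ to the constraints, and subtract $1/k$ from those outside $J_2$.

The active gradients at $x^*$ are now $a_i+M_i/k$, $i\in J_2$. They span the same space as $p$ together with $a_i+M_i/k$, $i\in J_1$. So they are independent for large $k$, and their orthogonal complements converge to $K\cap p^\perp$. By Lemma 2.4,

$$\operatorname{sign}\det(L(y)|K\cap p^\perp)=s=\operatorname{sign}\det(L(y)|K).$$

This is impossible if $p$ is an eigenvector of $L(y)|K$ with a negative eigenvalue. Hence $L(y)$ is positive definite on $K$, and $s=1$. Both conclusions also hold if $K=\{0\}$.

Now remove the indices of $J_1\setminus J(y)$ one at a time. Each removal enlarges $W(J)$ by one dimension, and the determinant stays positive by (5-2). By Sylvester's criterion, $L(y)$ is positive definite on $W(J(y))$.

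Finally, any $y\in\Lambda$ is a convex combination of vertices $y'$ with $J(y')\subset J(y)$. Since $W(J(y))\subset W(J(y'))$ and $L$ is affine, $L(y)$ is positive definite on $W(J(y))$. Lemma 2.2(ii) completes the proof. Q.E.D.

## 6. AN APPLICATION TO A CONTINUOUS DEFORMATION METHOD.

A standard way of solving $P(f)$ is to choose a center $p\in R^n$ and follow the stationary solutions of

$$P(p,t)\qquad\text{minimize }(1-t)|x-p|^2+tf_0(x)\quad\text{subject to the constraints of }P(f)$$

from $t=0$ to $t=1$. The results of [10, Section 7] on such paths assume s-stability w.r.t. $\mathcal F$ along the path. For $0<t<1$, this assumption can be expressed within the family itself.

**Theorem 6.1.** Let $0<t^*<1$, and let $x^*$ be a stationary solution of $P(p^*,t^*)$ satisfying Condition 1.1. Then $x^*$ is s-stable w.r.t. $\mathcal F$ if and only if some fixed neighborhood of $x^*$ contains at most one stationary solution of $P(p,t)$ for all $(p,t)$ near $(p^*,t^*)$.

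*Proof.* Multiply the objective by $t^*/t$, which does not change the stationary solutions. Up to a constant it becomes

$$t^*f_0(x)+\lambda|x|^2-2\lambda p^Tx,\qquad\lambda=t^*(1-t)/t.$$

The map $(p,t)\mapsto(-2\lambda p,\lambda)$ is a local diffeomorphism at $(p^*,t^*)$. So the stated condition is (4-5) for $P(p^*,t^*)$ and $\mathcal G^\circ$, and Theorem 4.2 applies. Q.E.D.

## 7. CONCLUDING REMARKS.

Theorem 3.3 and the first assertion of Theorem 4.1 use only two properties of stationarity. It depends on the objective only through its gradient at the point, and it implies (3-5). Both hold for Kuhn–Tucker points under a constraint $G(x)\in K$, where $G$ is $C^2$ and $K\subset R^m$ is any closed convex set. Those two results therefore extend, with the same proofs, to conic and semidefinite programs.

The number $n+1$ has been shown to be least among linear spaces that perturb only the objective. We do not claim that $2(n+m)$ is least in Theorem 5.1. We also leave open whether, without Condition 1.2, c-stability can be replaced by s-stability in Theorems 4.1 and 5.1.
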